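# A SHORT PROOF OF THE GROUP BRIDGE ORACLE PROPERTY IN THE COX MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* Huang, Liu, Liu and Zhao (2014) gave an oracle theorem for the group bridge estimator in the Cox model with a diverging number $d_n$ of covariates. It assumes a fixed set of coefficients outside the zero groups, and regularity conditions on the risk-set averages, the information matrix and the penalty. It concludes that the zero groups are estimated as zero with probability tending to one, and that the other coefficients have an explicit limit law. We give a shorter, self-contained proof, reading the regularity conditions as uniform in the sample size. One convexity inequality locates the global minimizer, and both conclusions then follow from its first-order condition. No auxiliary optimization problem, truncated estimator or argmin continuous mapping theorem is used. Three of the seven original conditions, including $d_n^4/n\to0$, turn out to be unnecessary for the oracle theorem.

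*Key words and phrases:* Convexity, Cox regression, first-order condition, group bridge penalty, oracle property, proximal map.

## 1. Introduction

Covariates in survival studies often come in known groups, and one wants to discard the irrelevant groups while estimating the effects of the others. Bridge penalties do this through their infinite slope at the origin. For least squares, Knight and Fu (2000) found the limit laws of bridge estimators in fixed dimension, Huang, Horowitz and Ma (2008) allowed the dimension to grow, and Huang et al. (2009) introduced the group bridge. Wang et al. (2009) studied a related hierarchical penalty for Cox regression. The group bridge theory was carried to the Cox model by Huang, Liu, Liu and Zhao (2014), henceforth HLLZ. Kim et al. (2026) recently adapted the same framework to a composite likelihood.

The proof in HLLZ has four stages. A comparison on a small sphere gives a rate of convergence. Zero groups are removed by combining the optimality conditions of an augmented problem with a comparison between the estimator and its truncation. The earlier arguments are then rerun in the reduced model to obtain tightness at rate $\sqrt n$. Finally, convergence of the localized criterion is passed through the argmin theorem of Kim and Pollard (1990). The likelihood estimates are imported from Cai et al. (2005), and the limit of the penalty from Huang et al. (2009).

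We keep the first stage, in a form that covers global minimizers, and replace the other three by one equation: the ordinary first-order condition at the estimator. Summed over a group, this equation says that the group is either zero or large, and the rate excludes "large" for a zero group. Restricted to the other coordinates, it is exactly the optimality condition of the limiting convex problem, with the score perturbed by $o_p(1)$. The estimator is therefore a fixed Lipschitz function of an asymptotically normal vector. We also prove the likelihood estimates, so the only probabilistic inputs are Lenglart's inequality and standard central limit theorems.

The ingredients have precedents. Localization by convexity is the method of Hjort and Pollard (1993), and our one-sided bound on the penalty is essentially that of Huang et al. (2009). Fan and Li (2001) obtained sparsity by comparing the score with the slope of the penalty. Chen, Xu and Ye (2010) and Lu (2014) used optimality conditions to bound the nonzero entries of bridge solutions from below. Summing those conditions against the coefficients already occurs in display (A.3) of HLLZ; we observe that Cauchy–Schwarz finishes the argument at that point. The weights in the first-order condition are those of the local linear approximation of Zou and Li (2008). The Lipschitz function is a proximal map (Moreau (1965)), and Quaini and Trojani (2022) used such maps to study estimators with convex penalties. The martingale calculations follow Andersen and Gill (1982). Our contribution is the shorter route through these ideas, together with the weaker hypotheses it needs.

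Section 2 sets out the model, the conditions and the two theorems. Section 3 comments on the scope of the argument. The Appendix contains all proofs.

## 2. Group Selection with the Bridge Penalty

### 2.1. The model and the estimator

Independent subjects $i=1,\dots,n$ are followed over $[0,\tau]$. The process $N_i$ counts the observed failure of subject $i$, so that $N_i\le1$. The at-risk indicator is $Y_i$, and $Z_i$ is a predictable, locally bounded covariate process in $\mathbb R^{d_n}$. Under the Cox model with independent censoring, true coefficient $\beta_0$ and baseline hazard $h_0$, the processes
$$M_i=N_i-\Lambda_i,\qquad d\Lambda_i(t)=Y_i(t)e^{\beta_0'Z_i(t)}h_0(t)\,dt,$$
are orthogonal, locally square integrable martingales with $\langle M_i\rangle=\Lambda_i$. Put $a^{\otimes0}=1$, $a^{\otimes1}=a$, $a^{\otimes2}=aa'$, and
$$S^{(l)}(\beta,t)=\frac1n\sum_iY_i(t)Z_i(t)^{\otimes l}e^{\beta'Z_i(t)},\qquad l_n(\beta)=-\sum_i\int_0^\tau\{\beta'Z_i(t)-\log S^{(0)}(\beta,t)\}\,dN_i(t).$$

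The groups $A_1,\dots,A_J\subseteq\{1,\dots,d_n\}$ may overlap and need not cover all coordinates. Given $0<\gamma<1$ and positive $\lambda_n$ and $c_j$, the group bridge estimator $\widehat\beta$ is any measurable choice of global minimizer of
$$G_n(\beta)=l_n(\beta)+\lambda_n\sum_{j=1}^Jc_j\|\beta_{A_j}\|_1^\gamma .$$
It is defined arbitrarily when there is no minimizer. An unmarked norm is Euclidean for vectors and spectral for matrices.

### 2.2. Asymptotic properties

Number the groups so that $\beta_{0A_j}\ne0$ exactly when $j\le J_1$. Let $B_2=\bigcup_{j>J_1}A_j$, and let $B_1$ be its complement. Every group that meets $B_1$ has $j\le J_1$, so we may define
$$\omega_k=\sum_{j:\,k\in A_j}c_j\|\beta_{0A_j}\|_1^{\gamma-1}\quad(k\in B_1),\qquad \alpha_n=\sqrt{d_n/n}.$$
We retain the labels that HLLZ give to their conditions.

**(C1)** $\int_0^\tau h_0(t)\,dt<\infty$.

**(C2)** For a neighborhood $\mathcal B$ of $\beta_0$ and $l=0,1,2$, there are nonrandom functions $s^{(l)}$ with $\sup_{\mathcal B\times[0,\tau]}\|S^{(l)}-s^{(l)}\|\to0$ in probability. They are bounded and are continuous in $\beta$ uniformly in $t$, and $s^{(0)}$ is bounded away from zero. With $e(t)=s^{(1)}/s^{(0)}$ and $v(t)=s^{(2)}/s^{(0)}-e^{\otimes2}$ evaluated at $\beta_0$, the matrix
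$$\mathcal I=\int_0^\tau v(t)s^{(0)}(\beta_0,t)h_0(t)\,dt$$
is positive definite. Its extreme eigenvalues are denoted by $\rho_n\le\rho_n^*$.

**(C3)** With $D_i=\int_0^\tau(Z_i-e)\,dM_i$, the matrix $n^{-1}\sum_i\operatorname{Var}(D_i)$ is within $o(1)$ of a matrix whose eigenvalues are bounded away from zero and infinity.

**(C4)** The moments $E(D_{ik}^2D_{il}^2)$ are uniformly bounded.

**(C5)** $d_n^4/n\to0$.

**(C6)** The largest number $C_n^*$ of groups sharing a coordinate is bounded, $\min_jc_j\ge1$, and
$$\frac{\lambda_n^2}{n}\sum_{j\le J_1}c_j^2\|\beta_{0A_j}\|_1^{2\gamma-2}|A_j|=O_p(d_n),\qquad\frac{\lambda_n}{n^{\gamma/2}\rho_n^*d_n^{1-\gamma/2}}\to\infty .$$

**(C7)** The triple $\{B_1,\beta_{0B_1},J_1\}$ is fixed, $\rho_n>r$ for a constant $r>0$, and
$$\frac{\lambda_n}{\sqrt n}\to\lambda_0<\infty,\qquad\rho_n^*+\sum_jc_j^2=O(1),\qquad\frac{\lambda_n}{n^{\gamma/2}d_n^{1-\gamma/2}}\to\infty .$$

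HLLZ leave two points implicit, which we make explicit. First, the bounds and the continuity in (C2) are understood to be uniform in $n$. The neighborhood $\mathcal B$ may shrink, provided that for each fixed $C$ it eventually contains
$$\mathcal B_C=\{\beta:\|\beta-\beta_0\|\le C\alpha_n\}.$$
These are the balls on which their proof expands $l_n$. Second, the limit in Theorem 2(ii) must be free of $n$. There we take $w=\gamma\lambda_0\omega$ and the $B_1\times B_1$ block $\mathcal I_{11}$ of $\mathcal I$ to be fixed. If they merely converge, the same proof applies with their limits.

**Theorem 1.** *Assume (C1) and (C2), together with either (C3)–(C6) or (C7). Then $G_n$ attains its minimum with probability tending to one, and $\|\widehat\beta-\beta_0\|=O_p(\sqrt{d_n/n})$.*

**Theorem 2.** *Assume (C1), (C2), (C7) and $\min_jc_j\ge1$; in particular, (C1)–(C7) suffice. Then:*

(i) $\Pr(\widehat\beta_{B_2}=0)\to1$.

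(ii) $\sqrt n(\widehat\beta_{B_1}-\beta_{0B_1})\to_d\operatorname{argmin}\{V_1(a):a\in\mathbb R^{|B_1|}\}$, *where $W\sim N(0,\mathcal I_{11})$ and*
$$V_1(a)=a'W+\frac12a'\mathcal I_{11}a+\sum_{k\in B_1}w_kp_k(a_k),\qquad p_k(x)=\begin{cases}x\operatorname{sgn}(\beta_{0k}),&\beta_{0k}\ne0,\\ |x|,&\beta_{0k}=0.\end{cases}$$
*If $\lambda_0=0$, the limit is $N(0,\mathcal I_{11}^{-1})$.*

Substituting $w_k=\gamma\lambda_0\omega_k$ and exchanging the sums over $j$ and $k$ gives $V_1$ in the form displayed by HLLZ. Thus Theorems 1 and 2 contain their theorems of the same numbers. The sphere comparison in HLLZ, as written, locates only a local minimizer. The inequality used below also excludes distant minimizers.

## 3. Concluding Remarks

The proof of Theorem 2 uses only two properties of $\widehat\beta$: its rate and its first-order condition. It therefore applies to any local minimizer with the rate of Theorem 1.

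The bound on $\sum_jc_j^2$ in (C7) is needed only for $j\le J_1$. The zero groups may thus grow in number and overlap without restriction. Removing (C5) does not leave the dimension free, since (C7) forces $d_n=o(n^{(1-\gamma)/(2-\gamma)})$. That restriction is weaker than (C5) when $\gamma<2/3$.

As in HLLZ, the selection statement concerns whole groups. We do not claim consistent selection within a nonzero group, and we do not treat $d_n>n$.

## Appendix: Proofs

We use two standard martingale results; see Andersen et al. (1993, Section II.5). For predictable, locally bounded, vector-valued $g_{ni}$, write
$$X_n=\sum_i\int_0^\tau g_{ni}\,dM_i,\qquad\langle X_n\rangle=\sum_i\int_0^\tau g_{ni}^{\otimes2}\,d\Lambda_i .$$

* *Lenglart's inequality.* In any dimension, $\Pr(\|X_n\|^2\ge x)\le y/x+\Pr(\operatorname{tr}\langle X_n\rangle\ge y)$ for all $x,y>0$.
* *Rebolledo's theorem, in Lyapunov form.* In fixed dimension, if $\langle X_n\rangle$ tends to a constant matrix $Q$ and $\sum_i\int_0^\tau\|g_{ni}\|^4d\Lambda_i\to0$, both in probability, then $X_n\to_dN(0,Q)$.

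Set $W_n=n^{-1/2}\nabla l_n(\beta_0)$ and $H_n(\beta)=n^{-1}\nabla^2l_n(\beta)$. Let $W_{n1}$ be the $B_1$ part of $W_n$. The two lemmas concern the unpenalized likelihood only, and the second is not needed for Theorem 2.

**Lemma 1.** *The function $l_n$ is convex. If (C1) and (C2) hold and $\alpha_n\to0$, then $\|\mathcal I\|=O(1)$ and*

(a) $\sup_{\beta\in\mathcal B_C}\|H_n(\beta)-\mathcal I\|=o_p(1)$ *for each fixed $C$;*

(b) $\|W_n\|=O_p(\sqrt{d_n})$;

(c) $W_{n1}\to_dN(0,\mathcal I_{11})$ *when $B_1$ and $\mathcal I_{11}$ are fixed.*

**Proof.** Let $\bar Z=S^{(1)}/S^{(0)}$ and $\Sigma=S^{(2)}/S^{(0)}-\bar Z^{\otimes2}$. These are the mean and covariance of the $Z_i(t)$ under weights proportional to $Y_i(t)e^{\beta'Z_i(t)}$. Since $\sum_i\{Z_i-\bar Z(\beta_0,t)\}\,d\Lambda_i=0$, differentiation gives
$$W_n=-\frac1{\sqrt n}\sum_i\int_0^\tau\{Z_i-\bar Z(\beta_0,t)\}\,dM_i,\qquad H_n(\beta)=\frac1n\sum_i\int_0^\tau\Sigma(\beta,t)\,dN_i .$$
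Hence $H_n$ is positive semidefinite and $l_n$ is convex. By (C1) and (C2), $\|\mathcal I\|=O(1)$. By (C2) and $\alpha_n\to0$, uniformly on $\mathcal B_C\times[0,\tau]$,
$$S^{(l)}(\beta,t)=s^{(l)}(\beta_0,t)+o_p(1),\qquad\text{and hence}\qquad\Sigma(\beta,t)=v(t)+o_p(1).\tag{A.1}$$

(a) Because $\sum_iN_i(\tau)\le n$, uniformly on $\mathcal B_C$ we have
$$H_n(\beta)=\int_0^\tau v(t)S^{(0)}(\beta_0,t)h_0(t)\,dt+\frac1n\sum_i\int_0^\tau v\,dM_i+o_p(1).$$
The first term is $\mathcal I+o_p(1)$. View the second as a vector of length $d_n^2$. The squared Frobenius norm of $v(t)$ is $O(d_n)$, so the predictable variation of this vector has trace $O_p(d_n/n)$. By Lenglart's inequality the term is $o_p(1)$ in Frobenius norm, hence in spectral norm.

(b) We have $\langle W_n\rangle=\int_0^\tau\Sigma(\beta_0,t)S^{(0)}(\beta_0,t)h_0(t)\,dt=\mathcal I+o_p(1)$. Its trace is $O_p(d_n)$, and Lenglart's inequality applies.

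(c) Only the fourth-moment condition remains to be checked. Fix $k\in B_1$, and let $\beta^\pm\in\mathcal B_1$ be $\beta_0$ with its $k$th coordinate shifted by $\pm n^{-1/2}$. From $x^2\le e^x+e^{-x}-2$ and (A.1), uniformly in $t$,
$$\frac1{n^2}\sum_iY_iZ_{ik}^4e^{\beta_0'Z_i}\le S^{(2)}_{kk}(\beta^+,t)+S^{(2)}_{kk}(\beta^-,t)-2S^{(2)}_{kk}(\beta_0,t)=o_p(1).$$
Centering $Z_{ik}$ at its weighted mean multiplies the left side by at most 16. Integrate against $h_0$, sum over $k\in B_1$, and apply Rebolledo's theorem. ∎

**Lemma 2.** *Under (C1)–(C5), $\liminf_n\rho_n>0$.*

**Proof.** Suppose that $\rho_n\to0$ along a subsequence, with unit eigenvectors $u_n$, and put $X_n=n^{-1/2}\sum_iu_n'D_i$. By (A.1), $\langle X_n\rangle=u_n'\mathcal Iu_n+o_p(1)=o_p(1)$, so Lenglart's inequality gives $X_n=o_p(1)$.

On the other hand, the summands are independent, and $\operatorname{Var}(X_n)$ is bounded away from zero by (C3). By (C4) and (C5), $E(u_n'D_i)^4\le E\|D_i\|^4=O(d_n^2)=o(n)$ uniformly in $i$. Lyapunov's central limit theorem shows that the standardized $X_n$ tends to $N(0,1)$. This is impossible for a nonrandom sequence plus $o_p(1)$. ∎

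**Proof of Theorem 1.** Either set of hypotheses gives, for some $r>0$ and all large $n$,
$$\alpha_n\to0,\qquad\rho_n\ge r,\qquad\lambda_n\|\omega\|=O_p(n\alpha_n).\tag{A.2}$$
Under (C3)–(C6), use Lemma 2 and the Cauchy–Schwarz bound $\|\omega\|^2\le C_n^*\sum_{j\le J_1}c_j^2\|\beta_{0A_j}\|_1^{2\gamma-2}|A_j|$. Under (C7), $\omega$ is bounded, $\lambda_n=O(\sqrt n)$, and $n\alpha_n^{2-\gamma}=n^{\gamma/2}d_n^{1-\gamma/2}=o(\lambda_n)$.

For $x\ge0$ and $y>0$ we have $y^\gamma-x^\gamma\le y^{\gamma-1}(y-x)^+$, since $x^\gamma\ge y^{\gamma-1}x$ when $x\le y$. Apply this to each nonzero group, with $x=\|\beta_{A_j}\|_1$ and $y=\|\beta_{0A_j}\|_1$. The zero groups contribute nothing at $\beta_0$. Thus, in moving from $\beta_0$ to any $\beta$, the penalty falls by at most
$$\lambda_n\sum_{k\in B_1}\omega_k|\beta_k-\beta_{0k}|\le\lambda_n\|\omega\|\,\|\beta-\beta_0\| .$$

Fix $C$. By Lemma 1(a), with probability tending to one, all eigenvalues of $H_n$ are at least $r/2$ throughout $\mathcal B_C$. The difference quotients of the convex function $l_n$ are nondecreasing along each ray from $\beta_0$. Taylor's formula at the point where the ray leaves $\mathcal B_C$ therefore gives, for every $\beta\notin\mathcal B_C$,
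$$\frac{G_n(\beta)-G_n(\beta_0)}{\|\beta-\beta_0\|}\ge\frac r4\,Cn\alpha_n-\sqrt n\,\|W_n\|-\lambda_n\|\omega\| .$$
The two subtracted terms do not involve $C$ and are $O_p(n\alpha_n)$, by Lemma 1(b) and (A.2). Given $\varepsilon>0$, a large $C$ makes the right side positive with probability at least $1-\varepsilon$ for all large $n$. On that event the continuous function $G_n$ attains its minimum, and all its minimizers lie in $\mathcal B_C$. ∎

**Proof of Theorem 2.** We work on events whose probability tends to one. Let $\bar H$ be the average of $H_n$ over the segment from $\beta_0$ to $\widehat\beta$. Theorem 1 and Lemma 1(a) give
$$\nabla l_n(\widehat\beta)=\sqrt n\,W_n+n\bar H(\widehat\beta-\beta_0),\qquad\|\bar H-\mathcal I\|=o_p(1).\tag{A.3}$$

Let $k$ be a coordinate such that $\widehat\beta_{A_j}\ne0$ for every group containing $k$. This is automatic if $\widehat\beta_k\ne0$. Both one-sided derivatives of $G_n$ at $\widehat\beta$ in coordinate $k$, taken in the directions away from $\widehat\beta$, are nonnegative. Hence
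$$\partial_kl_n(\widehat\beta)=-\widehat w_kz_k,\qquad\widehat w_k=\gamma\lambda_n\sum_{j:\,k\in A_j}c_j\|\widehat\beta_{A_j}\|_1^{\gamma-1},\tag{A.4}$$
where $|z_k|\le1$, and $z_k=\operatorname{sgn}(\widehat\beta_k)$ if $\widehat\beta_k\ne0$.

(i) Suppose $\widehat\beta_{A_j}\ne0$ for some $j>J_1$. Multiply (A.4) by $-\widehat\beta_k$ and sum over the nonzero coordinates in $A_j$, keeping only the $j$th term of each $\widehat w_k$. As $c_j\ge1$, this gives
$$\gamma\lambda_n\|\widehat\beta_{A_j}\|^\gamma\le\gamma\lambda_nc_j\|\widehat\beta_{A_j}\|_1^\gamma\le\|\nabla l_n(\widehat\beta)\|\,\|\widehat\beta_{A_j}\| .$$
Since $\|\widehat\beta_{A_j}\|\le\|\widehat\beta-\beta_0\|$, the event $\widehat\beta_{B_2}\ne0$ implies
$$\gamma\lambda_n\le\|\nabla l_n(\widehat\beta)\|\,\|\widehat\beta-\beta_0\|^{1-\gamma}.$$
By (A.3), Lemma 1(b) and Theorem 1, the right side is $O_p(n\alpha_n^{2-\gamma})$, which is $o_p(\lambda_n)$ by (C7). The probability of this event therefore tends to zero.

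(ii) For $x\in\mathbb R^{|B_1|}$, let $\Psi(x)$ be the unique minimizer of the strongly convex function obtained from $V_1$ by putting $x$ in place of $W$. Then $a=\Psi(x)$ exactly when
$$x+\mathcal I_{11}a+(w_k\zeta_k)_{k\in B_1}=0\quad\text{for some subgradients }\zeta_k\in\partial p_k(a_k).\tag{A.5}$$
Subtract two instances of (A.5), for $(x,a)$ and $(\tilde x,\tilde a)$, and take the inner product with $a-\tilde a$. Subgradients are monotone, so $r\|a-\tilde a\|^2\le\|x-\tilde x\|\,\|a-\tilde a\|$. Thus $\Psi$ is Lipschitz.

Put $\widehat a=\sqrt n(\widehat\beta_{B_1}-\beta_{0B_1})$. By part (i) and Theorem 1, $\|\widehat\beta_{A_j}\|_1/\|\beta_{0A_j}\|_1\to1$ in probability for $j\le J_1$. Hence (A.4) applies to every $k\in B_1$, and $\widehat w_k/\sqrt n=w_k+o_p(1)$. Moreover $z_k\in\partial p_k(\widehat a_k)$. Indeed, if $\beta_{0k}\ne0$, consistency gives $z_k=\operatorname{sgn}(\beta_{0k})$, and if $\beta_{0k}=0$, then $\widehat a_k=\sqrt n\,\widehat\beta_k$.

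Since $\widehat\beta_{B_2}=0$, the $B_1$ rows of (A.3) and (A.4) read
$$W_{n1}+\{\mathcal I_{11}+o_p(1)\}\widehat a+(w_kz_k)_{k\in B_1}=o_p(1).$$
The matrix $\mathcal I_{11}$ is invertible, $W_{n1}=O_p(1)$ and $|z_k|\le1$, so $\widehat a=O_p(1)$. We may therefore absorb both error terms into $W_{n1}$. The equation becomes (A.5) with $a=\widehat a$ and $x=W_{n1}+o_p(1)$. By Lemma 1(c) and the continuity of $\Psi$,
$$\widehat a=\Psi\{W_{n1}+o_p(1)\}\to_d\Psi(W)=\operatorname{argmin}V_1 .$$
If $\lambda_0=0$, then $w=0$ and $\Psi(W)=-\mathcal I_{11}^{-1}W\sim N(0,\mathcal I_{11}^{-1})$. ∎

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes.* Springer, New York.

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* **10**, 1100-1120.

Cai, J., Fan, J., Li, R. and Zhou, H. (2005). Variable selection for multivariate failure time data. *Biometrika* **92**, 303-316.

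Chen, X., Xu, F. and Ye, Y. (2010). Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.* **32**, 2832-2852.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348-1360.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

Huang, J., Horowitz, J. L. and Ma, S. (2008). Asymptotic properties of bridge estimators in sparse high-dimensional regression models. *Ann. Statist.* **36**, 587-613.

Huang, J., Liu, L., Liu, Y. and Zhao, X. (2014). Group selection in the Cox model with a diverging number of covariates. *Statist. Sinica* **24**, 1787-1810.

Huang, J., Ma, S., Xie, H. and Zhang, C.-H. (2009). A group bridge approach for variable selection. *Biometrika* **96**, 339-355.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18**, 191-219.

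Kim, S., Xiao, L., An, X. and Lu, W. (2026). Multivariate multinomial logit model with ANOVA decomposition for correlated categorical outcomes. arXiv:2608.01685.

Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *Ann. Statist.* **28**, 1356-1378.

Lu, Z. (2014). Iterative reweighted minimization methods for $l_p$ regularized unconstrained nonlinear programming. *Math. Program.* **147**, 277-307.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* **93**, 273-299.

Quaini, A. and Trojani, F. (2022). Proximal estimation and inference. Preprint.

Wang, S., Nan, B., Zhou, N. and Zhu, J. (2009). Hierarchically penalized Cox regression with grouped variables. *Biometrika* **96**, 307-322.

Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.* **36**, 1509-1533.
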